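# A Sharp Lower Bound for the Orthogonal Noise Model of Non-Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised learning (SSL) has a statistical justification when augmentations add Gaussian noise orthogonal to the signal: a simple non-contrastive loss then computes a maximum likelihood estimate. Fleissner, Esser and Ghoshdastidar, who proved this, asked which feature map turns cropping, rotation and blurring into such noise. We determine how close any feature map can come when crops are resized and the augmentation strength $\epsilon$ is small. Among all measurable feature maps with at least one noise direction per augmentation parameter, the smallest Kullback–Leibler or squared Wasserstein error is of order $\epsilon^{4/5}$. The lower bound holds for every augmentation with nonzero curvature. For bounded augmentations, it holds even if only two conditional moments have to match. The rate is attained by an explicit map that folds the space of crops. Injective feature maps, including those of the Gaussian and Laplace kernels, leave a Kullback–Leibler error bounded away from zero.

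**Index Terms:** Self-supervised learning, Variance stabilization, Geometric rigidity

## I. Introduction

Non-contrastive SSL trains an embedding to agree on an anchor $x$ and its augmentation $x^+$. A generative model for these pairs tells us what the method assumes about its data, and it supplies a likelihood for Bayesian inference. Both uses depend on how well the model describes the augmentations. We begin by recalling what is known.

**Linear features.** Fleissner, Esser and Ghoshdastidar (2025) take $x^+\mid x\sim\mathcal N(x,B)$ with $B=\gamma I-WW^\top$, where the $k$ orthonormal columns of $W$ span the signal. For isotropic anchors and $\gamma>1$, they show that the maximum likelihood estimate of $W$ minimizes $\sum_i\|W^\top x_i-W^\top x_i^+\|^2$. They call the case $\gamma=1$ the *orthogonal noise model*.

**Nonlinear features.** Crops, rotations and blurs are not additive noise on pixels. To apply the model, one needs a feature map $\phi$ for which, at least approximately,

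$$\phi(x^+)\mid x\ \sim\ \mathcal N(\phi(x),B).\tag{1}$$

The same authors leave open which $\phi$ achieves this, and whether popular kernels do. We study the quantitative form of their problem:

> *How close can the best feature map bring these augmentations to the model (1), and what does that map look like?*

In this paper, we answer this for weak augmentations, up to constant factors. Let the augmentation have $r$ parameters and strength $\epsilon$, and let $q$ be the rank of $B$. For resized crops with Gaussian parameters, with or without rotation and blur, the smallest Kullback–Leibler error in (1) is as follows. Both $\phi$ and $B$ may depend on $\epsilon$.

| Feature maps | Noise directions | Smallest error | Theorems |
|---|---|---|---|
| all measurable | $q=r$ | $\Theta(\epsilon^{4/5})$ | 4(a) and 7 |
| all measurable | $q>r$ | $\Omega(q)$ | 4(b) |
| injective | any $q$ | $\Theta(1)$ | 5 |

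Without resizing, the error can be zero. The difference is that resizing makes the space of crops curved.

## II. A probabilistic model for geometric augmentations

We identify an image with a content $z\in\mathbb R^k$ and a pose $u\in\mathbb R^r$. The augmentation keeps the content and perturbs the pose:

$$x=(z,u),\qquad x^+=(z,u^+),\qquad u^+=u+\epsilon M(u)\xi.\tag{2}$$

Here $z,u,\xi$ are independent, and $M(u)$ is an invertible matrix depending smoothly on $u$. The pose has a bounded density with compact support. The jitter $\xi$ has mean zero, covariance $I_r$, and a density $\nu(h)\le Ce^{-c|h|}$ that is bounded below near the origin. Gaussian and uniform jitter both qualify.

The matrix $G=(MM^\top)^{-1}$ is a Riemannian metric on poses. We call the augmentation *curved* if the curvature tensor of $G$ is nonzero at some point near which the density of $u$ is bounded below.

To see where (2) comes from, let $H_b$ denote Gaussian blur of variance $b$. View a scene $S_z$ through a window with center $t\in\mathbb R^2$, width $e^s$ and rotation $Q_\theta$, and then augment the view:

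$$x(p)=(H_bS_z)(t+e^sQ_\theta p),\qquad x^+(p)=(H_{\epsilon\xi_b}x)\big(\epsilon\xi_t+e^{\epsilon\xi_s}Q_{\epsilon\xi_\theta}p\big).$$

The new pose is

$$s^+=s+\epsilon\xi_s,\quad \theta^+=\theta+\epsilon\xi_\theta,\quad t^+=t+\epsilon e^sQ_\theta\xi_t,\quad b^+=b+\epsilon e^{2s}\xi_b .$$

We idealize $\theta$ and $b$ as real numbers, with negative blur meaning sharpening. Two cases arise.

1. Without resizing, $s=0$ is fixed and $G$ is Euclidean. For Gaussian jitter, $\phi(x)=(z,u/\epsilon)$ satisfies (1) exactly with $B=I-WW^\top$, where $W$ selects $z$.
2. With resizing, $G=ds^2+d\theta^2+e^{-2s}|dt|^2+e^{-4s}db^2$. The $(s,t_1)$-plane has sectional curvature $-1$, so the augmentation is curved. It remains curved if rotation or blur is omitted.

**Measuring the error.** Let $\phi$ be a Borel map into a separable Hilbert space. Let the covariance $B$ have nonzero eigenvalues $\lambda_1,\dots,\lambda_q$ with orthonormal eigenvectors $v_j$. Put

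$$\psi_j=\epsilon\lambda_j^{-1/2}\langle v_j,\phi\rangle,\qquad Z=\frac{\psi(x^+)-\psi(x)}{\epsilon}.$$

Model (1) asserts that $Z\mid x\sim\mathcal N(0,I_q)$. Write $|\cdot|$ for Euclidean and Frobenius norms and $\mathsf W_2$ for the Wasserstein distance. We consider three errors:

$$\begin{aligned}
\mathcal E_{\rm mom}&=\mathbb E\Big[\,|\mathbb E[Z\mid x]|^2+|\operatorname{Cov}(Z\mid x)^{1/2}-I_q|^2\Big],\\
\mathcal E_{\rm W}&=\mathbb E\ \mathsf W_2^2\big(\operatorname{Law}(Z\mid x),\mathcal N(0,I_q)\big),\\
\mathcal E_{\rm KL}&=\mathbb E\ \mathrm{KL}\big(\operatorname{Law}(\phi(x^+)\mid x)\,\big\|\,\mathcal N(\phi(x),B)\big).
\end{aligned}$$

The first is infinite if the moments do not exist. For $q=\infty$, the first two are suprema over finite sets of coordinates. We impose nothing on the law of the anchor $\phi(x)$.

The integrand of $\mathcal E_{\rm mom}$ is the squared $\mathsf W_2$ distance from $\mathcal N(0,I_q)$ to the Gaussian with the same two moments as $Z\mid x$. Gelbrich (1990) shows that replacing two laws by the Gaussians with the same two moments does not increase $\mathsf W_2$. Talagrand (1996) shows that $\mathsf W_2^2(P,\mathcal N(0,I))\le2\,\mathrm{KL}(P\|\mathcal N(0,I))$. We therefore have:

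- **(F1)** $\mathcal E_{\rm mom}\le\mathcal E_{\rm W}\le2\mathcal E_{\rm KL}$.
- **(F2)** The square root of the integrand of $\mathcal E_{\rm mom}$ is 1-Lipschitz in $Z$ for the conditional $L^2$ norm.
- **(F3)** $\mathcal E_{\rm mom}$ and $\mathcal E_{\rm W}$ are superadditive over disjoint blocks of coordinates, since a coupling restricts to each block.

Some condition on $q$ is needed, because $\phi(x)=z$ and $B=0$ satisfy (1) trivially. For $B=\gamma I-WW^\top$ with $\gamma\ge1$, the condition $q\ge r$ holds as soon as the number of features reaches the intrinsic dimension $k+r$ of the data.

## III. Lower Bounds

Throughout this section the augmentation is curved and $\epsilon$ is sufficiently small. Constants $c,C>0$ depend only on $M$, $\nu$ and the law of $u$. After an affine change of coordinates, the curved point is $0$ and $M(0)=I_r$. We write $d$, $\mathcal B$ and $\operatorname{vol}$ for the distance, balls and volume of $G$, and $|A|$ for the Lebesgue measure of a set.

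Let $\mathcal E$ denote $\mathcal E_{\rm mom}$ if $\xi$ is bounded, and $\mathcal E_{\rm W}$ otherwise. We fix the content, so that $\psi$ is a function of $u$. Let $e(u)$ be the integrand of $\mathcal E$, let $\eta=\mathbb E\,e(u)$, and let $\mathbb E_u$ denote expectation given $u$.

We first show that a measurable map with small error is close to a smooth one.

**Lemma 1.** *There is a ball $V$ around $0$, independent of $\epsilon$ and $\psi$, with the following property. Suppose $1\le q\le r+1$ and $\eta\le1$. After adding a constant to $\psi$, we have $\|\psi\|_{L^2(V)}\le C$, and there is a smooth $\Psi:\mathbb R^r\to\mathbb R^q$ with*

$$\int_V\Big(\sigma^2+\epsilon^2|D^2\Psi|^2+\epsilon^{-2}|\Psi-\psi|^2\Big)\le C(\eta+\epsilon^2),$$

*where $F=D\Psi\,M$ and $\sigma=|(FF^\top)^{1/2}-I_q|$.*

*Proof.* Let $V$ and $U$ be the Euclidean balls of radii $\rho$ and $4\rho$ around $0$, with a small $\rho$ fixed in Step 3. Then $\int_Ue\le C\eta$ and $\mathbb E_u|Z|^2\le2e(u)+2q$. For $u\in U$, the density $\nu_u$ of $M(u)\xi$ is at most $Ce^{-c|h|}$, and it is at least $c$ on $\{|h|\le c\}$.

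*Step 1: an $L^2$ bound.* These facts give

$$\int_U\int_{|h|\le c\epsilon}|\psi(u+h)-\psi(u)|^2\,dh\,du\le C\epsilon^{r+2}.$$

Split the segment between $u,v\in U$ into $n\asymp1/\epsilon$ steps $h=(v-u)/n$ of length at most $c\epsilon$. Cauchy–Schwarz and the substitutions $(u,v)\mapsto(u+jh,h)$ yield

$$\iint_{U^2}|\psi(u)-\psi(v)|^2\le Cn^{r+2}\epsilon^{r+2}\le C.$$

After adding a constant, we thus have $\|\psi\|_{L^2(U)}\le C$.

*Step 2: localization.* Let $\chi$ be a smooth cutoff that equals $1$ on $\{|u|\le2\rho\}$ and $0$ on $\{|u|\ge3\rho\}$. Put $f=\chi\psi$ and $Lf(u)=\mathbb E_uf(u^+)-f(u)$. We have

$$f(u^+)-f(u)=\epsilon\chi(u)Z+\big(\chi(u^+)-\chi(u)\big)\big(\epsilon Z+\psi(u)\big).$$

Since $\xi$ is centered, $|L\chi|\le C\epsilon^2$ on $U$. Therefore

$$\|Lf\|_{L^2(U)}\le C\epsilon(\sqrt\eta+\epsilon).\tag{3}$$

*Step 3: regularity.* Define $\Psi$ by its Fourier transform $\hat\Psi(\omega)=e^{-\epsilon^2|\omega|^2}\hat f(\omega)$, and put

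$$N=\big\|\min(\epsilon^2|\omega|^2,1)\hat f\big\|_2<\infty,\qquad T_h(u)=f(u+\epsilon h)-f(u)-\epsilon D\Psi(u)h.$$

The map $f\mapsto T_h$ has multiplier $e^{i\epsilon\omega\cdot h}-1-i\epsilon(\omega\cdot h)e^{-\epsilon^2|\omega|^2}$, whose modulus is at most $C(1+|h|^2)\min(\epsilon^2|\omega|^2,1)$. By Plancherel's theorem,

$$\|T_h\|_2\le C(1+|h|^2)N,\qquad\|\Psi-f\|_2+\epsilon^2\|D^2\Psi\|_2\le CN.\tag{4}$$

Let $L_0f(u)=\mathbb Ef(u+\epsilon\xi)-f(u)$. As $\nu$ is bounded below near $0$, we have $\mathbb E[1-\cos(\epsilon\omega\cdot\xi)]\ge c\min(\epsilon^2|\omega|^2,1)$. Hence $N\le C_1\|L_0f\|_2$.

Both $\nu_u$ and $\nu$ are centered, so $(L-L_0)f(u)=\int(\nu_u-\nu)(h)\,T_h(u)\,dh$. Cauchy–Schwarz, the exponential bound on the densities, and (4) give

$$\|(L-L_0)f\|_{L^2(U)}\le C_2N\sup_{u\in U}\|\nu_u-\nu\|_1^{1/2}.$$

The constants $C_1,C_2$ are uniform in small $\rho$, and $\|\nu_u-\nu\|_1\to0$ as $u\to0$. We fix $\rho$ so that the right side is at most $N/(2C_1)$. Outside $U$, Minkowski's inequality gives $\|L_0f\|_{L^2(U^c)}\le\mathbb P(\epsilon|\xi|\ge\rho)\|f\|_2\le C\epsilon^2$. Combining these bounds with (3), we obtain

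$$N\le C\epsilon(\sqrt\eta+\epsilon).$$

By (4), this bounds the second and third terms in the lemma.

*Step 4: the first term.* For $u\in V$, let $\mathcal T$ be the event $|u^+-u|>\rho$, which has probability at most $Ce^{-c/\epsilon}$. Outside $\mathcal T$ we have $Z-F\xi=T_{M(u)\xi}(u)/\epsilon$.

If $\xi$ is bounded, $\mathcal T$ is empty. Otherwise $e(u)$ is a squared Wasserstein distance, and an optimal coupling with a standard Gaussian gives $\mathbb E_u|Z|^2\mathbf 1_{\mathcal T}\le2e(u)+C\epsilon^2$. Moreover, $\int_V\mathbb E_u|F\xi|^2\mathbf 1_{\mathcal T}\le C\epsilon^2$, because $\|D\Psi\|_2\le C/\epsilon$. In both cases (4) yields

$$\int_V\mathbb E_u|Z-F\xi|^2\le C(\eta+\epsilon^2).$$

Finally, $F\xi$ is centered with covariance $FF^\top$, so (F2) gives $\sigma\le\sqrt e+(\mathbb E_u|Z-F\xi|^2)^{1/2}$. ∎

For $q=r$, the function $\sigma$ is the distance from $F$ to the orthogonal group. It measures how far $\Psi$ is from preserving lengths. The next lemma gives $r+2$ poses whose distances cannot all be preserved.

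Choose a smooth $G$-orthonormal frame $e_1,\dots,e_r$ near $0$ such that the sectional curvature $\kappa$ of the plane spanned by $e_1,e_2$ is nonzero. Put $\bar a_0=0$, $\bar a_i=e_i$ for $1\le i\le r$, and $\bar a_{r+1}=e_1+e_2$.

**Lemma 2.** *There is $\delta\in(0,1/2)$ with the following property. Let $|o|\le\delta$ and $0<R\le\delta$, and let $u_i=\exp_o(Ra_i)$ with $|a_i-\bar a_i|_G\le\delta$. Then all $y_0,\dots,y_{r+1}\in\mathbb R^r$ satisfy*

$$\max_{i,j}\big|\,|y_i-y_j|-d(u_i,u_j)\big|\ge\delta R^3.$$

*Proof.* Write $K(a,b)$ for the sectional curvature at $o$ of the plane spanned by $a,b$, multiplied by $|a\wedge b|^2$. The standard expansion in normal coordinates is

$$d(u_i,u_j)^2=R^2|a_i-a_j|_G^2-\tfrac13R^4K(a_i,a_j)+O(R^5).$$

Consider the matrix with entries

$$\Gamma_{ij}=\frac{d(u_0,u_i)^2+d(u_0,u_j)^2-d(u_i,u_j)^2}{2R^2},\qquad1\le i,j\le r+1.$$

It equals $\Gamma^0+R^2H+O(R^3)$, where $\Gamma^0$ is the Gram matrix of the vectors $a_i-a_0$. As $\Gamma^0$ is singular,

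$$\det\Gamma=R^2\operatorname{Tr}\big(\operatorname{adj}(\Gamma^0)H\big)+O(R^3).$$

At $a=\bar a$ we have $H_{ij}=K(\bar a_i,\bar a_j)/6$ and $\operatorname{adj}(\Gamma^0)=ww^\top$ with $w=(1,1,0,\dots,0,-1)$. The trace is then $(\kappa-\kappa-\kappa)/3\ne0$. By continuity, $|\det\Gamma|\ge cR^2$ for all small $o$, $R$ and $a-\bar a$.

The same matrix built from the $y_i$ is the Gram matrix of $r+1$ vectors in $\mathbb R^r$, so its determinant is zero. If all distances agreed to within $\delta R^3$, the two matrices and their determinants would differ by at most $C\delta R^2$. This is impossible for small $\delta$. ∎

A map can escape this obstruction by folding. We now show that it must then have many folds. The strategy of comparing lengths along paths in both the domain and the target comes from work on multiwell rigidity (Lorent, 2005; Conti and Schweizer, 2006; Jerrard and Lorent, 2008).

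**Lemma 3.** *Every smooth $\Psi:V\to\mathbb R^r$ satisfies*

$$J:=\int_V\big(\sigma^2+\epsilon^2|D^2\Psi|^2\big)\ge c\,\epsilon^{4/5}.$$

*Proof.* Put $R=\epsilon^{1/5}$. We will choose small constants $\sigma_0\le1/2$ and $\zeta$, in that order. Define

$$g=|DF|\,\mathbf 1\{\sigma_0/2\le\sigma\le\sigma_0\},\qquad\Lambda=\sigma/R^2+Rg.$$

Where $g\ne0$, the derivative $D\Psi$ is bounded and $\sigma\ge\sigma_0/2$. Hence $g\le C_{\sigma_0}(\sigma|D^2\Psi|+\sigma^2)$ and $\int_Vg\le C_{\sigma_0}J/\epsilon$. It follows that

$$\int_V\Lambda\le C_{\sigma_0}\Big(\sqrt{J/R^4}+J/R^4\Big).$$

Suppose that $J/R^4$ is sufficiently small in terms of $\sigma_0$ and $\zeta$. Averaging over centers in a fixed small ball, we find $o$ with $|o|\le\delta$, $\mathcal B(o,11R)\subset V$ and

$$\int_{\mathcal B(o,11R)}\Lambda\le\zeta R^r.\tag{5}$$

We show that $\Psi$ then nearly preserves most distances in $X=\mathcal B(o,2R)$. The singular values of $D\Psi$ relative to $G$ lie in $[1-\sigma,1+\sigma]$. From here on, $C$ does not depend on $\sigma_0$ or $\zeta$.

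*Step 1: most distances do not grow.* Let $\gamma_{uv}:[0,1]\to\mathcal B(o,6R)$ be the minimizing geodesic between $u,v\in X$. For $t\ge1/2$, the map $v\mapsto\gamma_{uv}(t)=\exp_u(t\exp_u^{-1}v)$ is injective with Jacobian at least $c$. For $t\le1/2$ the same holds in the variable $u$. By (5),

$$\iint_{X^2}\int_0^1\Lambda(\gamma_{uv}(t))\,dt\le C\zeta R^{2r}.$$

Outside a set of pairs of measure $C\sqrt\zeta R^{2r}$, the inner integral is at most $\sqrt\zeta$. For these pairs,

$$|\Psi(u)-\Psi(v)|\le d(u,v)\int_0^1\big(1+\sigma(\gamma_{uv})\big)\,dt\le d(u,v)+4\sqrt\zeta R^3.\tag{6}$$

*Step 2: most segments can be lifted.* Let $\Omega=\{u\in V:\sigma(u)<\sigma_0\}$ and $Y=\{y\in\mathbb R^r:|y|\le4R\}$. For $u\in X\cap\Omega$ and $y\in Y$, solve

$$\dot p=D\Psi(p)^{-1}y,\qquad p(0)=u$$

in $\Omega$, and let $t_*$ be the minimum of $1$ and the lifetime of the solution. Then $\Psi(p(t))=\Psi(u)+ty$. The $G$-speed is at most $(1+2\sigma)|y|\le8R$, so the path stays in $\mathcal B(o,10R)$ until time $t_*$.

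For fixed $t$ and $y$, the map $u\mapsto p(t)$ is injective where it is defined, because it is a flow. Its derivative is $D\Psi(p(t))^{-1}D\Psi(u)$, so its Jacobian is at least $c$. By (5), every $y\in Y$ satisfies

$$\int_{X\cap\Omega}\int_0^{t_*}\Lambda(p(t))\,dt\,du\le C\zeta R^r.$$

Call $(u,y)\in X\times Y$ *good* if $\Lambda(u)\le\sqrt\zeta$, which forces $\sigma(u)<\sigma_0/2$, and if $\int_0^{t_*}\Lambda(p)\,dt\le\sqrt\zeta$. By Markov's inequality, the other pairs have measure at most $C\sqrt\zeta R^{2r}$.

Along the path, $\max(\sigma,\sigma_0/2)$ is locally Lipschitz and grows at rate at most $CRg\le C\Lambda$. For a good pair and small $\zeta$, this gives $\sigma(p(t))\le\sigma_0/2+C\sqrt\zeta\le3\sigma_0/4$. The path therefore stays in a compact subset of $\Omega$ and exists on all of $[0,1]$. Its length is at most $|y|+8\sqrt\zeta R^3$, so its endpoint $v=p(1)$ satisfies

$$d(u,v)\le|\Psi(u)-\Psi(v)|+8\sqrt\zeta R^3.\tag{7}$$

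*Step 3: the endpoints cover most of $X$.* For $u\in X$, let $Y_u$ be the set of $y$ for which $(u,y)$ is good. Let $S_u$ be the set of $v\in\Omega\cap\mathcal B(u,4R+R^3)$ that satisfy (7). Step 2 shows that $\Psi(S_u)\supseteq\Psi(u)+Y_u$. By the area formula,

$$|Y_u|\le(1+\sigma_0)^r\operatorname{vol}(S_u).$$

The ball $\mathcal B(u,4R+R^3)$ contains both $X$ and $S_u$, and its volume is at most $(1+CR^2)|Y|$. Hence

$$\operatorname{vol}(X\setminus S_u)\le C(\sigma_0+R^2)R^r+|Y\setminus Y_u|.$$

Integrating over $u$, we see that (6) and (7) both hold outside a subset of $X^2$ of measure $C(\sigma_0+\sqrt\zeta+R^2)R^{2r}$.

*Step 4: conclusion.* Draw $u_0,\dots,u_{r+1}$ independently and uniformly from the sets allowed in Lemma 2. Each of these sets lies in $X$ and has volume at least $cR^r$. Some pair violates (6) or (7) with probability at most $C(\sigma_0+\sqrt\zeta+R^2)$, which is below $1$ for small $\sigma_0$, $\zeta$ and $\epsilon$. Once $8\sqrt\zeta<\delta$, the points $y_i=\Psi(u_i)$ contradict Lemma 2. Thus $J\ge cR^4$. ∎

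The main lower bound follows.

**Theorem 4.** *Consider a curved augmentation and any sufficiently small $\epsilon$. Let $\phi$ be any measurable feature map and $B$ any covariance of rank $q$.*

*(a) If $q=r$, then $2\mathcal E_{\rm KL}\ge\mathcal E_{\rm W}\ge c\,\epsilon^{4/5}$.*

*(b) If $q>r$, then $2\mathcal E_{\rm KL}\ge\mathcal E_{\rm W}\ge c\,q$.*

*If the jitter is bounded, the same lower bounds hold for $\mathcal E_{\rm mom}$.*

*Proof.* By (F1), it suffices to bound $\eta$ uniformly in the content. For (a), either $\eta>1$, or Lemmas 1 and 3 give $c\epsilon^{4/5}\le C(\eta+\epsilon^2)$.

For (b), first let $q=r+1$. Then $FF^\top$ is singular, so $\sigma\ge1$ everywhere, and Lemma 1 gives $\eta\ge c$. For larger $q$, apply (F3) to $\lfloor q/(r+1)\rfloor$ disjoint blocks of size $r+1$. ∎

When $\phi$ is invertible, as in a normalizing flow, (1) defines a likelihood for the images themselves. In that case $\mathcal E_{\rm KL}$ is the expected log-likelihood lost per pair. This loss does not vanish with $\epsilon$.

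**Theorem 5.** *Consider a curved augmentation with Gaussian jitter and any sufficiently small $\epsilon$. The infimum of $\mathcal E_{\rm KL}$ over all injective measurable $\phi$ and all $B$, of any rank, lies between $c$ and $C$.*

*Proof.* The choice $\phi(x)=(z,u/\epsilon)$ and $B=I-WW^\top$ gives the upper bound.

For the lower bound, suppose that $\mathcal E_{\rm KL}\to0$ along a sequence $\epsilon=\epsilon_n\to0$. For each $n$, fix a content whose error is at most the average, and call the resulting map $\psi_n$. By Theorem 4(b), applied to that content, we may pass to a subsequence with constant $q\le r$. We may also assume that the conditional divergence tends to $0$ for almost every $u\in V$.

The Gaussian in (1) lives on an affine $q$-plane, and $u^+$ has a positive density. A finite divergence therefore forces $\phi$ to map almost all poses into one such plane. So $\psi_n$ is injective outside a Borel null set, which we discard. In particular $q\ge1$.

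*Step 1: a Lipschitz limit.* By Lemma 1, the maps $\Psi_n$ are bounded in $H^1(V)$, and $\Psi_n-\psi_n\to0$ in $L^2(V)$. Along a subsequence, $\psi_n\to\psi_*$ almost everywhere and $D\Psi_n\to D\psi_*$ weakly. We have $\|F_n\|_{\rm op}\le1+\sigma_n$ with $\sigma_n\to0$ in $L^2$, so convexity gives $\|D\psi_*M\|_{\rm op}\le1$. Thus $\psi_*$ has a continuous version that is 1-Lipschitz for $d$ near $0$.

*Step 2: the limit does not lose volume.* Let $A\subset V$ be compact and let $O\supset\psi_*(A)$ be bounded and open. Put $A_u=O\cap\psi_n(\mathcal B(u,\epsilon))$. These sets are jointly Borel, since an injective Borel map has a Borel image and a Borel inverse.

For almost every $u\in A$, Pinsker's inequality and the convergence $\psi_n(u)\to\psi_*(u)\in O$ give

$$\mathcal N(\psi_n(u),\epsilon^2I_q)(A_u)\ge\mathbb P(|\xi|\le1)-o(1).$$

Centered balls maximize Gaussian mass for a given volume. Hence $\liminf\epsilon^{-q}|A_u|\ge\beta_q$, where $\beta_q$ is the volume of the centered ball in $\mathbb R^q$ with standard Gaussian mass $\mathbb P(|\xi|\le1)$. Note that $\beta_r$ is the volume of the unit ball.

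By injectivity, each point of $O$ lies in $A_u$ only for $u$ in a single ball of radius $\epsilon$. Therefore

$$\int_A|A_u|\,d\!\operatorname{vol}(u)\le(\beta_r+o(1))\,\epsilon^r|O|.$$

Fatou's lemma forces $q=r$ and $\operatorname{vol}(A)\le|O|$. Shrinking $O$ gives $\operatorname{vol}(A)\le|\psi_*(A)|$.

*Step 3: the limit is an isometry.* Take $u,v$ near $0$ at distance $\ell$, and let $A$ be the union of the closed balls of radius $\ell/2$ around them. Uniformly as $\ell\to0$, we have $\operatorname{vol}(A)=(2-o(1))\beta_r(\ell/2)^r$. The image of $A$ lies in the Euclidean balls of radius $\ell/2$ around $\psi_*(u)$ and $\psi_*(v)$. By Step 2, these overlap in volume $o(\ell^r)$, so

$$|\psi_*(u)-\psi_*(v)|\ge(1-o(1))\ell.$$

Thus $\psi_*$ is bi-Lipschitz near $0$, and it is open there by invariance of domain. Subdividing straight segments in a small ball of the image shows that the inverse is 1-Lipschitz. So $\psi_*$ preserves all distances near $0$, which contradicts Lemma 2. ∎

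**Remark 6.** The feature maps of the Gaussian and Laplace kernels are injective, so Theorem 5 applies at every bandwidth. Their increments also span an infinite-dimensional space. By Theorem 4(b), any fitted $B$ of rank above $r$ leaves a constant error per noise direction. This remains true after truncating or whitening the features.

## IV. An Optimal Feature Map

We now match Theorem 4(a) for the augmentations of Section II. The construction folds the pose space into a slab of width $R$, and it flattens the slab with approximate Fermi coordinates. The remaining distortion costs $R^4$, and the folds cost $\epsilon/R$.

### A. Folded Features

Write $u=(s,t)\in\mathbb R^m\times\mathbb R^{r-m}$ and suppose that

$$G=|ds|^2+\sum_ja_j(s)^2\,dt_j^2\tag{8}$$

for smooth positive functions $a_j$. In defining the features, we modify the $a_j$ away from the support of the pose so that they stay positive and are constant outside a compact set. Let $R=\epsilon^{1/5}$, and let $\tau(t)=\operatorname{dist}(t,2R\mathbb Z)$ be the triangle wave. Define

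$$y_j=a_j(s)\,\tau(t_j),\qquad\psi(s,t)=\Big(s-\tfrac12\sum_jy_j^2\,\nabla\log a_j(s),\ \ y\Big).\tag{9}$$

**Theorem 7.** *Assume (8) and let $\epsilon$ be sufficiently small. Let $\phi(x)=(z,\psi(u)/\epsilon)\in\mathbb R^{k+r}$ and $B=I-WW^\top$, where $W$ selects $z$. Then $q=r$ and $\mathcal E_{\rm mom}\le C\epsilon^{4/5}$. For Gaussian jitter, also $\mathcal E_{\rm W}\le2\mathcal E_{\rm KL}\le C\epsilon^{4/5}$.*

*Proof.* The hyperplanes $t_j\in R\mathbb Z$ cut $\mathbb R^r$ into convex cells. Uniformly in $R$, the map $\psi$ is globally Lipschitz and has bounded second derivatives in each cell. With $\tau_j=\tau(t_j)$ and standard basis vectors $e_i$, we compute inside a cell

$$\partial_{s_i}\psi=\big(e_i+O(R^2),\ (\tau_j\partial_ia_j)_j\big),\qquad\partial_{t_j}\psi=\pm\big(-\tau_ja_j\nabla a_j,\ a_je_j\big).$$

The terms of order $R$ in $\langle\partial_{s_i}\psi,\partial_{t_j}\psi\rangle$ cancel. Hence $D\psi^\top D\psi=G+O(R^2)$ on the support of the pose, and the singular values of $F=D\psi(u)M(u)$ are $1+O(R^2)$.

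If $u$ and $u^+$ lie in the same cell, then $|Z-F\xi|\le C\epsilon|\xi|^2$. In all cases $|Z|+|F\xi|\le C|\xi|$. Given $\xi$, the two cells differ with probability at most $C\epsilon|\xi|/R$, because the pose has a bounded density with compact support. Consequently,

$$\mathbb E|Z-F\xi|^2+\mathbb E\big|\,|Z|^2-|F\xi|^2\big|\le C\epsilon/R.\tag{10}$$

By (F2), $\mathcal E_{\rm mom}\le C(R^4+\epsilon/R)\le C\epsilon^{4/5}$.

Now let $\xi$ be Gaussian. For fixed $y$, the first component of (9) differs from $s$ by an $O(R^2)$-Lipschitz function. So $\psi$ is injective on each cell. Moreover,

$$|\det D\psi|=\prod_ja_j\cdot\det\Big(I_m-\tfrac12\sum_jy_j^2\,\nabla^2\log a_j\Big),$$

and the logarithm of the right side is globally Lipschitz, uniformly in $R$.

Condition on $u$, and let $\Pi$ be the cell containing $u^+$. Write $h$ for differential entropy and $H$ for discrete entropy. A change of variables in each cell gives

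$$h(Z)\ge h(Z\mid\Pi)=h(\xi)-H(\Pi)+\mathbb E_u\log|\det(D\psi(u^+)M(u))|.$$

Replacing $u^+$ by $u$ in the last term costs at most $C\epsilon$. Since $h(\xi)=\frac r2\log(2\pi e)$,

$$\mathrm{KL}\big(\operatorname{Law}(Z\mid u)\,\|\,\mathcal N(0,I_r)\big)\le H(\Pi)+\tfrac12\big(\mathbb E_u|Z|^2-r\big)-\log|\det F|+C\epsilon.$$

The content is unchanged, so the average of the left side is $\mathcal E_{\rm KL}$. By (10), we may replace $\mathbb E_u|Z|^2$ by $|F|^2$ at an average cost of $C\epsilon/R$. Next, $\frac12(|F|^2-r)-\log|\det F|=O(R^4)$, because $\frac12(\lambda^2-1)-\log\lambda=O((\lambda-1)^2)$ for each singular value $\lambda$.

It remains to bound $H(\Pi)$. A cell at distance $\ell$ from $u$ has probability $p\le Ce^{-c\ell^2/\epsilon^2}$. We use $-p\log p\le1-p$ for the cell of $u$ and $-p\log p\le\sqrt p$ for the others. Since $R\ge\epsilon$, summing gives $H(\Pi)\le Ce^{-c\ell(u)^2/\epsilon^2}$, where $\ell(u)$ is the distance to the nearest fold. The average over $u$ is at most $C\epsilon/R$. Altogether, $\mathcal E_{\rm KL}\le C(R^4+\epsilon/R)\le C\epsilon^{4/5}$. ∎

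### B. Cropping, Rotation and Blur

The metric in the second example of Section II has the form (8). Scale and angle play the role of $s$, and position and blur are folded. An order-optimal feature map is therefore

$$\phi(x)=\Big(z,\ \frac1\epsilon\big(s+\tfrac12y_1^2+\tfrac12y_2^2+y_3^2,\ \theta,\ y_1,\ y_2,\ y_3\big)\Big),$$

where

$$y_1=e^{-s}\tau(t_1),\qquad y_2=e^{-s}\tau(t_2),\qquad y_3=e^{-2s}\tau(b).$$

It encodes position and blur by triangle waves of period $2\epsilon^{1/5}$, with amplitudes set by the size of the crop. In this feature space, the population non-contrastive loss is minimized exactly when the embedding spans the content coordinates.

**Remark 8.** Our errors condition on $x$, which is the same as conditioning on $\phi(x)$ when $\phi$ is injective. An arbitrarily small measurable perturbation makes (9) injective: partition the target into tiny cubes, and inject the preimage of each cube into that cube. So for $\mathcal E_{\rm mom}$ and $\mathcal E_{\rm W}$, the rate $\epsilon^{4/5}$ is also attained by injective maps. Theorem 5 shows that the likelihood detects every such perturbation.

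## V. Related Work

We close by placing the results among earlier work and crediting the ideas used in the proofs.

*Generative models for SSL.* The model (1) and the question we address are due to Fleissner et al. (2025). The split into invariant content and perturbed style follows von Kügelgen et al. (2021). Zimmermann et al. (2021) and Mikulasch and Zenke (2026) assume latent coordinates in which positive pairs follow a simple conditional law, and they prove that SSL recovers those coordinates. Closest in spirit, Zhang et al. (2026) argue that a mismatch between latent and embedding geometry makes the noise depend on the anchor. We are not aware of an earlier bound on the best achievable fit over all feature maps.

*Variance stabilization.* Holland (1973) showed that smooth transformations which stabilize a covariance in the small-noise limit need not exist. Their local existence amounts to flatness of $G$, which Singer and Coifman (2008) assume in order to recover latent coordinates. So the role of curvature for exact, smooth transformations is classical. That criterion does not cover rough maps that depend on $\epsilon$, and Theorem 7 shows that such maps can drive the error to zero.

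*Rigidity and folding.* Gromov (1986) showed that every Riemannian $r$-manifold has a length-preserving map into $\mathbb R^r$. When reflections are penalized, Lewicka and Pakzad (2011) showed that curvature forces positive elastic energy. Maor and Shachar (2019) found the scaling $R^4$ of this energy on balls of radius $R$. The cutoff in $\sigma$ and the two-sided comparison in Lemma 3 adapt Lorent (2005), Conti and Schweizer (2006), and Jerrard and Lorent (2008). They work with Euclidean domains, and the latter two invert the map by degree theory where we use a flow. Step 1 of that lemma is the segment inequality of Cheeger and Colding (1996). Theorem 5 uses the sphere-packing argument of information theory and Lipschitz–volume rigidity, as in Burago and Ivanov (2010). To our knowledge, the reduction in Lemma 1, the sharp exponent $4/5$ for this problem, and the gap between folded and injective features are new.

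## VI. Discussion and Open Questions

For weak resized crops, the orthogonal noise model with at least $r$ noise directions holds in no feature space. Its best approximation has error of order $\epsilon^{4/5}$. A vanishing likelihood error requires exactly $r$ noise directions and a feature map that identifies distinct poses.

These statements concern the likelihood of the augmentation. They do not say that the non-contrastive loss fails to find the signal. Our construction also uses the content and pose coordinates, and it does not make the anchors Gaussian. Three questions remain.

**General curved augmentations.** Theorem 4 covers every curved metric, while Theorem 7 uses the reflection symmetries of (8). Is the rate $\epsilon^{4/5}$ also attained without them, for example when rotation is combined with changes of aspect ratio?

**Fewer noise directions.** In the second example with Gaussian jitter, keeping only scale and angle gives an exact model with $q=2$. What is the optimal error for the intermediate ranks $q=3$ and $q=4$?

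**Learned features.** Triangle waves are easy for ReLU networks to represent. Does training on weak crops produce folded position features, and does their period scale like $\epsilon^{1/5}$?
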